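# Sharp Convergence Rates of Sum-of-Squares Bounds for Fixed-Time Polynomial Control Problems with Continuous and Bang-Bang Components: Riccati Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** Second order conditions certify local optimality. For polynomial data, global lower bounds are provided by the moment-SOS hierarchy. We determine the speed of this hierarchy for problems on a fixed time interval without active state constraints. Suppose that the terminal state is free and that the control set has a quadratic sum-of-squares rate, as do balls and, for controls entering linearly, polytopes. Then the error at degree $d$ is $O(d^{-1})$ uniformly, and $O(d^{-2})$ in the mean and at almost every initial state. These exponents are sharp and independent of the dimension. No regularity of optimal controls or of the value function is assumed.

We then consider control-affine problems whose cost is strictly convex and quadratic in a continuous control and linear in a bang-bang control, allowing terminal equality constraints. If the unique minimizer is a normal, strict bang-bang extremal passing the Riccati test, the error is $O(d^{-2})$. It has exactly this order if there is a switching at which a controllability condition holds. Cutting the time interval at the switchings gives convergence faster than every power of $d$ if the second variation stays positive definite without its switching terms $D^k\xi_k^2$. If it becomes indefinite, and controllability holds at all switchings, no subdivision improves the order.

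## 1 Introduction

Sufficient conditions of Arrow type prove global optimality, but they require convexity of the minimized Hamiltonian in the state. Osmolovskii and Maurer [17] observed that this convexity fails in the production and maintenance model of Cho, Abad and Parlar [5]. They developed a test for problems with continuous and bang-bang control components, based on a Riccati equation with jumps at the switching times. Like the conditions in Maurer, Pickenhain [15] and Milyutin, Osmolovskii [16], it proves local optimality only.

Without convexity, global lower bounds are obtained from subsolutions of the Hamilton-Jacobi equation; cf. Vinter [22]. Lasserre, Henrion, Prieur and Trélat [12] compute polynomial subsolutions by semidefinite programming, replacing nonnegativity by sum-of-squares (SOS) representations of degree $d$. The question is how fast these bounds converge.

For the mean error in discounted infinite horizon problems, Korda, Henrion and Jones [11] proved the rate $O(1/\log\log d)$. Schlosser, Tacchi and Lazarev [19] improved it to $O(1/\log d)$, and to $O(d^{-1/c})$ with a problem-dependent $c$ under additional assumptions. Much better rates are known for the minimization of a fixed polynomial [9, 13, 20], where the sharp worst-case orders were recently found [21]. In a control problem, however, the polynomial to be represented changes with $d$ and has to approximate a nonsmooth value function. To our knowledge, sharp rates for the control hierarchy were not known.

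We find these rates for problems on a fixed time interval without active state constraints. The upper bounds come from smoothing the value function with a polynomial kernel whose width *decreases in time*. This turns the error made at the kinks of the value function into a sum of squares. The lower bounds come from the quantities of the Riccati test. Under a controllability condition, the inequality $D^k>0$, which helps to prove local optimality, forces an error of order $d^{-2}$. Whether a subdivision of the time interval removes this error depends on whether the jumps of the Riccati matrix can be avoided.

Several tools are borrowed. The inversion of a positive kernel in Lemma 1 follows Fang, Fawzi [9] and Laurent, Slot [13]. For semiconcavity and proximal subgradients of value functions see [3, 4]; Lin and Tadmor [14] used semiconcavity to improve mean error estimates for other approximations. Proposition 1 is a penalized form of the sufficiency theorem in [17]. Quadratic verification functions appear in [15], and sums of squares of smooth functions in [1, 2].

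In Sect. 2, we state the problem and define the hierarchy. In Sect. 3, we prove rates which hold for any structure of the optimal control. Sect. 4 gives the exact order for extremals passing the Riccati test, and Sect. 5 treats subdivisions of the time interval. The examples in Sect. 6 show that all exponents are sharp.

## 2 Polynomial Control Problem on a Fixed Time Interval

### 2.1 The Problem and the Hierarchy

Let $\Delta=[t_0,t_f]$ and $x(t)\in\mathbb R^n$. We consider the problem

$$\text{Minimize }\ J(x(t_f))+\int_{t_0}^{t_f}L(t,x,w)\,dt \tag{1}$$

subject to

$$\dot x=f(t,x,w),\qquad w(t)\in W,\qquad x(t_0)=x_0,\qquad K(x(t_f))=0. \tag{2}$$

The functions $J,L,f,K$ are polynomial, the set $W$ is compact, and controls are measurable. The infimum is denoted by $V(x_0)$. If $K$ is absent, the terminal state is called *free*.

For a set $Y=\{g_1\ge0,\dots,g_r\ge0\}$ with given polynomial generators, $\mathcal M_d(Y)$ is the cone of polynomials $\Sigma_0+\sum_i\Sigma_ig_i$, where the $\Sigma_i$ are sums of squares and each term has degree at most $d$. All descriptions are assumed to be Archimedean: a polynomial of the form $\mathrm{const}-|\cdot|^2$ belongs to some $\mathcal M_d(Y)$. An interval $[a,b]$ has the generator $(t-a)(b-t)$, and a product of sets has the generators of its factors. We make two assumptions.

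**(A1)** A compact set $X_0$ of initial states and a compact set $X$ with polynomial generators are given. Every trajectory starting in $X_0$ with a control in $W$ exists on $\Delta$ and stays in $X$.

**(A2)** Let $\mathcal E$ be the finite-dimensional space of polynomials in $w$ spanned by $1$ and all $L(t,x,\cdot)$, $f_i(t,x,\cdot)$. There is $C$ such that $q+C\|q\|d^{-2}\in\mathcal M_d(W)$ for all large $d$ and all $q\in\mathcal E$ which are nonnegative on $W$.

Thus $X$ is only a bounding set. If $W$ is a ball, (A2) holds for any polynomial dependence on $w$, because Slot [20] proves this estimate on the ball for nonnegative polynomials of any fixed degree. Our main case is the following one.

**Definition 1.** The problem is of *mixed type* if $w=(u,v)$ and:

- $W=U\times\{|v|\le R\}$, where $U$ is a bounded polyhedron with affine generators;
- $f$ is affine in $(u,v)$;
- $L=L_1(t,x,u)+L_2(t,x,v)$, where $L_1$ is affine in $u$, $L_2$ is quadratic in $v$, and $L_{vv}$ is positive definite on $\Delta\times X$.

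For such problems, a nonnegative $q\in\mathcal E$ is the sum of an affine function nonnegative on $U$ and a quadratic function nonnegative on the ball. The Farkas lemma and the S-lemma give $q\in\mathcal M_2(W)$, so (A2) holds.

Put $Z=\Delta\times X\times W$, let $X_f$ have the generators of $X$ together with $\pm K_j$, and write

$$\mathcal LS=S_t+S_xf+L .$$

**Definition 2.** A *certificate of degree $d$* is a polynomial $S(t,x)$ of degree at most $d$ such that

$$\mathcal LS\in\mathcal M_d(Z),\qquad J-S(t_f,\cdot)\in\mathcal M_d(X_f). \tag{3}$$

The *error of the hierarchy* is $E_d(x_0)=V(x_0)-\sup S(t_0,x_0)$, where the supremum is taken over all certificates of degree $d$.

This is the SOS side of the hierarchy in [12]. Integration of $\mathcal LS$ along trajectories shows that $E_d\ge0$ on $X_0$.

### 2.2 Two Facts on Sums of Squares

Constants $C,c>0$ may depend on the problem, but never on the degrees $d,N$. We use the classical theorems of Bernstein and Jackson [8]. We also use the Markov-Lukács theorem: a polynomial of degree $N$ which is nonnegative on $[a,b]$ belongs to $\mathcal M_{N+1}([a,b])$. Since $\mathcal M_d(Y)$ is a finite-dimensional convex cone, it contains all integrals of its elements against positive measures.

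**Lemma 1.** *Let the box $\mathcal B$ contain $Y$ in its interior.*

*(a) A compact family of polynomials of bounded degree, each positive on $Y$, lies in a single $\mathcal M_{d_0}(Y)$.*

*(b) Every polynomial $p$ of degree at most $N$ satisfies $p+2\max_{\mathcal B}|p|\in\mathcal M_{CN}(Y)$.*

*Proof.* (a) By Putinar's theorem [18], a polynomial positive on $Y$ lies in some $\mathcal M_d(Y)$. Cover the family by finitely many simplices whose vertices are positive on $Y$.

(b) Assume $\mathcal B=[-1,1]^l$ and put $z_i=\cos\theta_i$. Let $j_D\ge0$ be the even Jackson kernel of degree at most $D$, with integral one and $\int|\theta|j_D\le C/D$. The convolution $T$ with $\prod_ij_D(\theta_i)$ preserves the space of polynomials of degree at most $N$ in each $z_i$. On this space, Bernstein's inequality gives $\|I-T\|\le CN/D$ in the maximum norm. Choose $D=O(N)$ so that $\|I-T\|\le1/2$.

Then $p=Tq$ with $\|q\|\le2\|p\|$. Hence $p+2\|p\|=T(q+2\|p\|)$ is an integral, with nonnegative weight, of the products

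$$\prod_i\big(j_D(\theta_i-\theta_i')+j_D(\theta_i+\theta_i')\big).$$

Each factor is a polynomial in $z_i$, nonnegative on $[-1,1]$, and so has the form $\Sigma+(1-z_i^2)\Sigma'$ with degree $O(N)$. The $2^l$ products of distinct factors $1-z_i^2$ are positive on $Y$, and (a) applies to them. ∎

## 3 Convergence Rates for Arbitrary Optimal Controls

### 3.1 Statement of the Result

Recall that $p$ is a *proximal subgradient* of $V$ at $x$ if $V(x+\eta)\ge V(x)+p\eta-C|\eta|^2$ for all small $\eta$.

**Theorem 1.** *Let (A1) and (A2) hold and let the terminal state be free. For every large $d$ there is a certificate $S_d$ of degree $d$ such that*

*(a) $0\le V(x)-S_d(t_0,x)\le Cd^{-1}$ for all $x\in X_0$;*

*(b) $\displaystyle\int_{X_0}\big(V(x)-S_d(t_0,x)\big)\,dx\le Cd^{-2}$;*

*(c) $V(x)-S_d(t_0,x)\le C_x\,d^{-2}$ at each $x\in X_0$ where $V$ has a proximal subgradient, and hence at almost every $x\in X_0$.*

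*In particular, the same bounds hold for $E_d$.*

In the proof we assume $n\ge2$. If $n=1$, adjoin a state with $\dot x_2=0$, $|x_2|\le1$, and average the resulting certificate over $x_2$.

### 3.2 Extension of the Value Function

Write $z=(t,x)\in\mathbb R^m$, $m=n+1$. Fix a box $\mathcal B$ containing $\Delta\times X$ in its interior, and let $\mathcal B'$ be its closed $1$-neighborhood. A function $\Phi$ is *semiconcave* if $\Phi-C|z|^2$ is concave for some $C$. With $\mathbf e_i$ the unit vectors in the state directions, put

$$\Lambda_y\Phi(z)=\Phi(z+y)+\Phi(z-y)-2\Phi(z),\qquad \mu(x,r)=\sum_{i=1}^n|\Lambda_{r\mathbf e_i}\Phi(t_0,x)| .$$

**Lemma 2.** *There is a compactly supported, Lipschitz, semiconcave function $\Phi$ on $\mathbb R^m$ such that*

*(a) $\mathcal L\Phi(z,w)\ge0$ for almost all $z\in\mathcal B'$ and all $w\in W$;*

*(b) $\Phi(t_f,x)=J(x)$ and $|\Lambda_y\Phi(t_f,x)|\le C|y|^2$ for $(t_f,x)\in\mathcal B$;*

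*(c) $\Phi(t_0,\cdot)=V$ near $X_0$, and $|\Lambda_y\Phi(t_0,x)|\le2\mu(x,C|y|)+C|y|^2$ for $x\in X_0$.*

*Proof.* Multiply $f,L,J$ by a smooth cutoff function of $x$ which equals one near the projection of $\mathcal B'$. For $t\le t_f$, let $\Phi(t,x)$ be the value function of the modified problem. After rescaling $[t,t_f]$ to $[0,1]$, it is an infimum of functions of $(t,x)$ whose $C^2$ norms are locally bounded, uniformly in the control. Hence it is locally Lipschitz and semiconcave on the closed half-space. Dynamic programming gives (a) for $t<t_f$. By (A1) and Gronwall's inequality, $\Phi(t_0,\cdot)=V$ near $X_0$.

The function $h(x)=\min_w(J_xf+L)(t_f,x,w)$ is Lipschitz. Let $h_\tau$ be its mollification with radius $\tau$, and define

$$\Phi(t_f+\tau,x)=J(x)-\tau h_\tau(x)+C_0\tau^2,\qquad\tau>0 .$$

The first and second derivatives of $h_\tau(x)$ in $(\tau,x)$ are $O(1)$ and $O(1/\tau)$. So this extension has locally bounded second derivatives up to $\tau=0$. It satisfies $\Phi_t=-h+2C_0\tau+O(\tau)$ and $\Phi_x=J_x+O(\tau)$, with remainders independent of $C_0$. This gives (a) for large $C_0$.

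For both signs of $\tau$ we have $\Phi(t_f+\tau,x)=J(x)-\tau h(x)+O(\tau^2)$. This proves (b) for small $y$. It also shows that $\Phi$ is differentiable on the hyperplane $t=t_f$, so semiconcavity persists across it. Finally, multiply $\Phi$ by a nonnegative smooth cutoff equal to one near $\mathcal B'$. The estimates in (b) and (c) are then trivial for $y$ bounded away from zero.

It remains to bound $\Lambda_y\Phi(t_0,x)$ from below for small $y=(\tau,\eta)$ with $\tau\ge0$. Let $p$ be a supergradient of $V$ at $x$. The function $\eta'\mapsto V(x)+p\eta'+C|\eta'|^2-V(x+\eta')$ is convex and nonnegative. On the convex hull of the points $\pm r\mathbf e_i$ it is therefore bounded by the sum of its values at these points. Thus

$$V(x+\eta')\ge V(x)+p\eta'-\mu(x,r)-Cr^2\qquad\text{for }|\eta'|\le r/\sqrt n .$$

Take $r=C|y|$ and $h_0=\min_w(pf+L)(t_0,x,w)$. Then

$$\Phi(t_0\pm\tau,x\pm\eta)\ge V(x)\pm(p\eta-\tau h_0)-\mu(x,r)-C|y|^2 .$$

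For the lower sign, apply dynamic programming on $[t_0-\tau,t_0]$. For the upper sign, follow the trajectory backwards from $(t_0+\tau,x+\eta)$ with the constant control attaining $h_0$. Adding the two inequalities gives (c). ∎

### 3.3 Smoothing with a Contracting Kernel

Let $T_j$ denote the Chebyshev polynomials. For $y\in\mathbb R^m$ put

$$k(y)=c_N\left(\frac{T_{2N+1}(|y|)}{|y|}\right)^{2m+2},\qquad G(y)=\int_{|y|}^1r\,k(r\mathbf e_1)\,dr,$$

where $c_N$ is chosen so that $k$ has integral one over the unit ball. All integrals in $y$ are taken over this ball. The kernel $k$ is the square of a polynomial. Since $|T_{2N+1}(r)|=|\sin((2N+1)\arcsin r)|$, we have $c_N\le CN^{-m-2}$ and $k\le Cc_N\min(N,|y|^{-1})^{2m+2}$. Consequently,

$$\nabla G=-k(y)\,y,\qquad m\int G\,dy=\int|y|^2k\,dy\le CN^{-2}. \tag{4}$$

The function $G$ is a polynomial in $|y|^2$, nonnegative on the ball. By the Markov-Lukács theorem,

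$$G=\Sigma+(1-|y|^2)\Sigma' \tag{5}$$

with sums of squares of degree $O(N)$.

Put $F=(1,f)$ and $\lambda(t)=c\,(t-t_*)^{2l}$, where $t_*$ lies below the time range of $\mathcal B$. Choose $l$ so large that

$$A(z,w)=\dot\lambda(t)I+\lambda(t)F_z(z,w)$$

has a positive definite symmetric part on $Z$. Let $\mathcal B''$ be a closed ball containing $\mathcal B'$ and the support of $\Phi$. Choose $c>0$ so small that $\lambda(t)|z-z'|\le1/2$ for $z\in\mathcal B$, $z'\in\mathcal B''$. These choices do not depend on $N$. Define

$$P(z)=\int\lambda(t)^m\,k\big(\lambda(t)(z-z')\big)\,\Phi(z')\,dz'. \tag{6}$$

This is a polynomial of degree $O(N)$. On $\mathcal B$ it equals $\int k(y)\Phi(z')\,dy$ with $z'=z-y/\lambda(t)$.

*Proof of Theorem 1.* Differentiating the last expression, we get

$$\mathcal LP=\int k(y)\,\Phi_z(z')\big(F(z,w)+\dot\lambda\lambda^{-2}y\big)\,dy+L(z,w).$$

Here $F(z,w)=F(z',w)+\lambda^{-1}F_z(z,w)y+O(|y|^2)$. Since $k$ is even, $L(z,w)=\int kL(z',w)\,dy+O(N^{-2})$. Therefore

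$$\mathcal LP=\int k(y)\,\mathcal L\Phi(z',w)\,dy+\lambda^{-2}\int k(y)\,\Phi_z(z')Ay\,dy+O(N^{-2}), \tag{7}$$

uniformly for $z\in\mathcal B$ and $w$ in a box containing $W$ in its interior.

By (4), the points $z'\notin\mathcal B'$ contribute $O(N^{-2})$ to the first integral. Up to $O(N^{-2})$, it thus equals the polynomial

$$I_1=\int_{\mathcal B'}\lambda^mk\big(\lambda(z-z')\big)\big(\mathcal L\Phi(z',w)+CN^{-2}\big)\,dz' .$$

The kernel is a square in $z$. The last factor lies in $\mathcal M_N(W)$ by Lemma 2(a) and (A2). Hence $I_1\in\mathcal M_{CN}(Z)$.

In the second term of (7), use $ky=-\nabla G$ and integrate by parts. The result is

$$-\lambda^{m-3}\int G\big(\lambda(z-z')\big)\operatorname{tr}\big(A\,D^2\Phi(dz')\big).$$

Semiconcavity gives $-D^2\Phi=M(z')\,\nu(dz')-CI\,dz'$ on $\mathcal B''$. Here $\nu$ is a finite positive measure, and the matrices $M(z')$ are positive semidefinite with trace one. The part $CI\,dz'$ contributes $O(N^{-2})$ by (4). There remains the polynomial

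$$I_2=\int G\big(\lambda(z-z')\big)\,\lambda^{m-3}\operatorname{tr}\big(A(z,w)M(z')\big)\,\nu(dz').$$

The polynomials $\lambda^{m-3}\operatorname{tr}(AM)$ and their products with $1-\lambda^2|z-z'|^2$ belong to a compact family of polynomials positive on $Z$. By (5) and Lemma 1(a), $I_2\in\mathcal M_{CN}(Z)$.

The remainder $\mathcal LP-I_1-I_2$ has degree $O(N)$ and is $O(N^{-2})$ on a box containing $Z$ in its interior. Moreover,

$$P(z)-\Phi(z)=\tfrac12\int k(y)\,\Lambda_{y/\lambda}\Phi(z)\,dy,\qquad z\in\mathcal B. \tag{8}$$

So $J-P(t_f,\cdot)=O(N^{-2})$ on a box around $X$, by Lemma 2(b). Applying Lemma 1(b) to both remainders, we find that

$$S=P-CN^{-2}(1+t_f-t)$$

is a certificate of degree $O(N)$. It has degree at most $d$ for $N=\lfloor cd\rfloor$. By (8) and Lemma 2(c),

$$V(x)-S(t_0,x)\le\int k(y)\,\mu(x,C|y|)\,dy+CN^{-2},\qquad x\in X_0 .$$

Since $\Phi$ is Lipschitz, $\mu(x,r)\le Cr$, which gives (a). The second derivatives of $\Phi(t_0,\cdot)$ are finite measures, so $\int\mu(x,r)\,dx\le Cr^2$, which gives (b). At a point with a proximal subgradient, $\mu(x,r)\le C_xr^2$. By Alexandrov's theorem almost every point is of this kind, and (c) follows. ∎

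## 4 Riccati Approach

From now on the problem is of mixed type, terminal constraints are allowed, and (A1) holds with $X_0=\{x_0\}$.

### 4.1 Regular Processes and Two Quadratic Forms

Let $\Pi=(x,u,v)$ be an admissible process whose control $u$ is piecewise constant, with switching times $t_1<\dots<t_s$ in $(t_0,t_f)$. Put $t_{s+1}=t_f$. One-sided values at $t_k$ carry the superscripts $k\pm$, and $[\,\cdot\,]^k$ denotes the jump at $t_k$. Let $H=\psi f+L$, $\sigma=H_u$ and $l=J+\beta K$, with row vectors $\psi,\beta$. Unless arguments are shown, functions are evaluated along $\Pi$.

**Definition 3.** The process $\Pi$ is *regular* if $|v(t)|<R$ on $\Delta$ and there are multipliers $\psi,\beta$ such that, on $\Delta$,

$$\dot\psi=-H_x,\quad\psi(t_f)=l_x,\quad H_v=0,\quad\operatorname*{Arg\,min}_{\tilde u\in U}\sigma(t)\tilde u=[u(t-0),u(t+0)],$$

and, for $k=1,\dots,s$,

$$D^k:=-\frac{d}{dt}\,\sigma(t)[u]^k\Big|_{t=t_k}=H_z^{k-}F^{k+}-H_z^{k+}F^{k-}>0. \tag{9}$$

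The equality in (9) is formula (28) of [17]. For a regular process, $x,\psi,v$ and $H$ are continuous on $\Delta$ and smooth on each arc $[t_k,t_{k+1}]$.

A *variation* is a triple $\zeta=(\xi,\bar x,\bar v)$ with $\xi\in\mathbb R^s$, $\bar v\in L^2$ and

$$\dot{\bar x}=f_x\bar x+f_v\bar v,\qquad[\bar x]^k=[\dot x]^k\xi_k .$$

Write $\bar x_f=\bar x(t_f)$ and $\bar x^k_{av}=\frac12(\bar x^{k-}+\bar x^{k+})$. The *critical subspace* $\mathcal K$ is defined by $\bar x(t_0)=0$ and $K_x\bar x_f=0$. Put

$$\omega(\bar x,\bar v)=\langle H_{xx}\bar x,\bar x\rangle+2\langle H_{xv}\bar v,\bar x\rangle+\langle H_{vv}\bar v,\bar v\rangle,$$

$$\Omega^0(\zeta)=\langle l_{xx}\bar x_f,\bar x_f\rangle-2\sum_k[\dot\psi]^k\bar x^k_{av}\xi_k+\int_\Delta\omega\,dt,\qquad\Omega(\zeta)=\Omega^0(\zeta)+\sum_kD^k\xi_k^2 ,$$

$$\operatorname{Ric}(Q)=\dot Q+Qf_x+f_x^TQ+H_{xx}-(H_{xv}+Qf_v)H_{vv}^{-1}(H_{vx}+f_v^TQ).$$

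The *Riccati test* ([17], Theorem 2 with condition (c+)) states that $\Omega$ is positive definite on $\mathcal K$ if there is a symmetric $Q(t)$ with $\operatorname{Ric}(Q)=0$ on each arc, $l_{xx}-Q(t_f)\ge0$ on $\ker K_x$, and

$$[Q]^k=b_k^{-1}q_k^Tq_k,\qquad q_k=([\dot x]^k)^TQ^{k+}-[\dot\psi]^k,\qquad b_k=D^k+q_k[\dot x]^k>0. \tag{10}$$

If $D^k$ is omitted from $b_k$, the same completion of squares gives a test for $\Omega^0$.

**Theorem 2.** *Let $\Pi$ be a regular optimal process in a problem of mixed type satisfying (A1).*

*(a) If $\Pi$ is the only optimal process and $\Omega$ is positive definite on $\mathcal K$, then $E_d(x_0)\le Cd^{-2}$ for large $d$.*

*(b) Suppose that the following controllability condition holds at some switching time $t_k$:*

**(C$_k$)** *The vectors $\bar x^{k-}$ of the variations with $\bar x(t_0)=0$ fill $\mathbb R^n$, and the vectors $K_x\bar x_f$ of the variations with $\bar x^{k+}=0$ fill $\mathbb R^{\dim K}$.*

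*Then $E_d(x_0)\ge c\,d^{-2}$ for large $d$.*

Both parts use the following identity. Let $\varphi(t)=J(x(t_f))+\int_t^{t_f}L\,dt$ be the remaining cost along $\Pi$. For any trajectory $\tilde x=x+y$ with control $\tilde w=(u+\delta u,v+\delta v)$,

$$L(t,\tilde x,\tilde w)+\frac d{dt}(\varphi+\psi y)=\mathcal R:=H(t,\tilde x,\psi,\tilde w)-H-H_xy. \tag{11}$$

Taylor's formula gives

$$\mathcal R=\sigma\,\delta u+\langle H_{xu}\delta u,y\rangle+\tfrac12\omega(y,\delta v)+O\big(|y|(|y|^2+|\delta v|^2+|y||\delta u|)\big). \tag{12}$$

### 4.2 The Upper Bound

Put $J_\rho=l+\rho|K|^2$.

**Proposition 1.** *Under the assumptions of Theorem 2(a), there is $\rho$ such that every trajectory with small $y(t_0)$, whatever its terminal state, satisfies*

$$J_\rho(\tilde x(t_f))+\int_\Delta L(t,\tilde x,\tilde w)\,dt\ge V(x_0)+\psi(t_0)y(t_0)-\rho|y(t_0)|^2 .$$

*Proof.* Otherwise there is a sequence of processes violating the inequality, with $\rho\to\infty$ and $y(t_0)\to0$. We omit its index and pass to subsequences freely. Necessarily $K(\tilde x(t_f))\to0$. By weak compactness of the controls and convexity of $L$ in $w$, every limit process is optimal and thus equals $\Pi$. So $y\to0$ uniformly. By (11), with $y_f=y(t_f)$,

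$$\int_\Delta\mathcal R\,dt+\tfrac12\langle l_{xx}y_f,y_f\rangle+O(|y_f|^3)<-\rho\big(|K(\tilde x(t_f))|^2+|y(t_0)|^2\big). \tag{13}$$

Write $u+\delta u$ as a measurable convex combination of the vertices $e$ of $U$. For $e\ne u(t)$ we have $\sigma(t)(e-u(t))\ge c$, except when $t$ is near $t_k$ and $e$ is the other end of the edge $[u^{k-},u^{k+}]$. In that case, this quantity equals $(D^k+o(1))|t-t_k|$. Hence $\int\sigma\,\delta u\ge c\|\delta u\|_1^2$.

Put $\varepsilon=|y(t_0)|+\|\delta u\|_1+\|\delta v\|_2$, so that $\|y\|_\infty=O(\varepsilon)$. From (12) and (13) we obtain

$$0<\varepsilon\to0,\qquad\int\sigma\,\delta u=O(\varepsilon^2),\qquad|K(\tilde x(t_f))|+|y(t_0)|=o(\varepsilon).$$

Consequently $\delta u=\sum_k\gamma_k(t)[u]^k$ up to a term of $L^1$ norm $O(\varepsilon^2)$. Here $\gamma_k$ is the signed weight of the exceptional vertex near $t_k$, and

$$|\gamma_k|\le1,\quad(t_k-t)\gamma_k\ge0,\quad\int|t-t_k||\gamma_k|=O(\varepsilon^2),\quad\sigma\,\delta u\ge\sum_k\gamma_k\sigma[u]^k .$$

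The functions $\Gamma_k(t)=\varepsilon^{-1}\int_{t_0}^t\gamma_k$ have bounded variation, which concentrates at $t_k$. We may assume that $\Gamma_k(t_f)\to\xi_k$ and $\delta v/\varepsilon\rightharpoonup\bar v$. The derivative of $y/\varepsilon-\sum_k\Gamma_k[\dot x]^k$ equals $(f_xy+f_v\delta v)/\varepsilon$ up to $o(1)$ in $L^1$, so we may assume that this function converges uniformly. Thus $y/\varepsilon\to\bar x$ boundedly, away from the switching times, and $\zeta=(\xi,\bar x,\bar v)\in\mathcal K$.

Using $\int\dot\Gamma_k\Gamma_k=\frac12\Gamma_k(t_f)^2$ and $[H_x]^k=-[\dot\psi]^k$, we get

$$\varepsilon^{-2}\int\langle H_{xu}\delta u,y\rangle\,dt\to-\sum_k[\dot\psi]^k\bar x^k_{av}\xi_k .$$

A density bounded by one, with mass $a$ on one side of $t_k$, has first moment at least $a^2/2$ about $t_k$. Therefore $\liminf\varepsilon^{-2}\int\sigma\,\delta u\ge\frac12\sum_kD^k\xi_k^2$.

Now (13) and weak lower semicontinuity give $\Omega(\zeta)\le0$, hence $\zeta=0$. But then the left side of (13) is at least $c(\|\delta u\|_1^2+\|\delta v\|_2^2)-o(\varepsilon^2)>0$, a contradiction. ∎

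*Proof of Theorem 2(a).* Consider the problem with free terminal state and terminal cost $J_\rho$. By Proposition 1, its value at $x_0$ is $V(x_0)$, and $\psi(t_0)$ is a proximal subgradient there. Apply Theorem 1(c). For large $d$ the resulting certificates satisfy (3), since $J-J_\rho$ is a polynomial combination of the $K_j$. ∎

### 4.3 The Lower Bound

Only the pointwise inequalities implied by (3) are used here. Let $S$ be a certificate, let $E=V(x_0)-S(t_0,x_0)$, and put

$$\Theta(t,y)=S(t,x(t)+y)-\varphi(t)-\psi(t)y .$$

By (11), along any trajectory from $x_0$,

$$\Theta(t,y(t))\le\Theta(t',y(t'))+\int_t^{t'}\mathcal R\,dt,\qquad t<t'. \tag{14}$$

At the endpoints,

$$\Theta(t_0,0)=-E,\qquad\Theta(t_f,y)\le\tfrac12\langle l_{xx}y,y\rangle+C|y|^3\quad\text{if }x(t_f)+y\in X_f . \tag{15}$$

**Lemma 3.** *Let (C$_k$) hold. There are $r,C>0$, independent of $S$, such that for $|t-t_k|\le r$ and $|y|\le r$ the point $(t,x(t)+y)$ is reachable from $x_0$ and $|\Theta(t,y)|\le E+C|y|^2$.*

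*Proof.* Each space in (C$_k$) is spanned by finitely many variations. By density, their components $\bar v$ can be taken bounded and zero near $t_k$. They define finite-dimensional families of controls, obtained by changing $v$ and shifting the switching times other than $t_k$.

By the implicit function theorem, the first family reaches $(t,x(t)+y)$ with parameters of size $O(|y|)$, uniformly in $t$. The second family continues from this point to $K=0$, also with parameters $O(|y|)$. In both cases $\delta u$ is supported on intervals of length $O(|y|)$ on which $\sigma\,\delta u=O(|y|)$. So $\int\mathcal R=O(|y|^2)$ by (12), and (14), (15) give the two bounds. ∎

**Lemma 4.** *Polynomials $\phi_d$ of degree at most $d$ which satisfy $|\phi_d(y)|\le C(1+|y|^2)$ on the cubes $|y_i|\le rd$ are bounded in $C^3$ on a fixed neighborhood of the origin.*

*Proof.* Put $\kappa_d(y)=\prod_i\big(T_{2d+1}(y_i/(rd))/y_i\big)^2$. Both $\kappa_d$ and $\kappa_d\phi_d$ have degree $O(d)$ and are uniformly bounded on the cube. By Bernstein's inequality, their derivatives up to order three are uniformly bounded near the origin. It remains to note that $\kappa_d(0)\ge c$. ∎

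*Proof of Theorem 2(b).* Suppose that $d^2E\to0$ for a sequence of certificates with $d\to\infty$. Put $z_k=(t_k,x(t_k))$ and $\Psi=(-H(t_k),\psi(t_k))$. Since $\dot\varphi-\psi\dot x=-H$, for $z=(t,x')$ we have

$$\varphi(t)+\psi(t)(x'-x(t))=\varphi(t_k)+\Psi(z-z_k)+O(|z-z_k|^2).$$

By Lemmas 3 and 4, a subsequence of

$$\phi_d(y)=d^2\big(S(z_k+y/d)-\varphi(t_k)-\Psi y/d\big),\qquad y\in\mathbb R^{n+1},$$

converges in $C^2$ near the origin to a function $\phi$. The nonnegative functions $d\cdot\mathcal LS(z_k+y/d,u^{k\pm},v(t_k))$ then converge to

$$r^\pm(y)=\phi'(y)F^{k\pm}+H_z^{k\pm}y .$$

Because $H_v=0$, the limits are unchanged if $v(t_k)$ is perturbed by $O(1/d)$.

The integral of $\mathcal LS$ along $\Pi$ is at most $E$. Substituting $t=t_k+\tau/d$, we find that $r^\pm(\tau F^{k\pm})=0$ for small $\pm\tau\ge0$. So both functions $r^\pm$ have a minimum at the origin, and $\phi''(0)F^{k\pm}=-(H_z^{k\pm})^T$. The symmetry of $\phi''(0)$ gives $H_z^{k-}F^{k+}=H_z^{k+}F^{k-}$. By (9) this means $D^k=0$, a contradiction. ∎

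## 5 Subdivision of the Time Interval

### 5.1 Statement of the Result

Since the error arises at the switchings, it is natural to use a different polynomial on each arc. Subdivisions of this kind are used in [6]. We also impose the inequality separately at each vertex of $U$, as in [7].

Let $\mathcal T$ be a finite partition of $\Delta$ into intervals $I_j$. A *piecewise certificate of degree $d$* consists of polynomials $S^j$ of degree at most $d$ such that:

- $\mathcal LS^j|_{u=e}\in\mathcal M_d(I_j\times X\times\{|v|\le R\})$ for each vertex $e$ of $U$;
- $S^j-S^{j-1}\in\mathcal M_d(X)$ at the common endpoint of $I_{j-1}$ and $I_j$;
- the last polynomial satisfies the terminal condition in (3).

The corresponding error $E_d^{\mathcal T}$ satisfies $0\le E_d^{\mathcal T}\le E_d(x_0)$.

**Theorem 3.** *Let the assumptions of Theorem 2(a) hold.*

*(a) If $\Omega^0$ is positive definite on $\mathcal K$ and $\mathcal T$ is the partition by the switching times, then $E_d^{\mathcal T}=O(d^{-p})$ for every $p$.*

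*(b) If $\Omega^0$ takes a negative value on $\mathcal K$ and (C$_k$) holds for all $k$, then*

$$c\,d^{-2}\le E_d^{\mathcal T}\le Cd^{-2}$$

*for all large $d$, uniformly over all partitions $\mathcal T$.*

Part (a) includes processes without switchings, for which $\Omega^0=\Omega$. The case of a degenerate semidefinite $\Omega^0$ is not covered.

### 5.2 Convergence Faster than Every Power

*Proof of Theorem 3(a). Step 1: a continuous Riccati matrix.* A Legendre form which is positive definite on the kernel of a finite rank operator becomes coercive when a large multiple of the squared norm of that operator is added [10]. So, for large $\rho$ and small $\varepsilon>0$, the form

$$\Omega^0+2\rho|K_x\bar x_f|^2-\varepsilon|\bar x_f|^2-\varepsilon\int_\Delta|\bar x|^2dt$$

is coercive on the variations with $\bar x(t_0)=0$. We take $\rho$ larger than in Proposition 1.

Extension by zero shows that the part of this form on $[t,t_f]$ is uniformly coercive when $\bar x(t)=0$. Its minimum subject to $\bar x(t)=y$ is therefore a quadratic form $\langle Q(t)y,y\rangle$ with bounded $Q$. A solution of the Riccati equation represents this minimum as long as it exists, and so cannot blow up. Hence

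$$\operatorname{Ric}(Q)=\varepsilon I\ \text{ on each arc},\qquad Q(t_f)=l_{xx}+2\rho K_x^TK_x-\varepsilon I .$$

At $t_k$, with $q_k$ as in (10) and $b=q_k[\dot x]^k$, dynamic programming gives

$$\langle Q^{k-}y,y\rangle=\min_\xi\big(\langle Q^{k+}y,y\rangle+2\xi\,q_ky+b\,\xi^2\big).$$

Coercivity implies $b>0$. Thus $[\dot x]^k\ne0$, $[Q]^k=b^{-1}q_k^Tq_k$ and $([\dot x]^k)^TQ^{k-}=[\dot\psi]^k$.

On each arc $[t_k,t_{k+1}]$ with $k\ge1$, replace $Q$ by $Q-\chi[Q]^k$, where

$$\chi(t)=e^{-a(t-t_k)}\,\frac{t_{k+1}-t}{t_{k+1}-t_k}.$$

Since $0\le\chi\le1$ and $-\dot\chi\ge a\chi$, the new matrix satisfies, for large $a$,

$$\langle\operatorname{Ric}(Q)y,y\rangle\ge\varepsilon|y|^2+ab^{-1}\chi\,(q_ky)^2-C\chi\,|q_ky||y|\ge\tfrac\varepsilon2|y|^2 .$$

It is continuous on $\Delta$, has the same terminal value, and satisfies

$$([\dot x]^k)^TQ(t_k)=[\dot\psi]^k,\qquad k=1,\dots,s. \tag{16}$$

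*Step 2: a local subsolution.* Put

$$S^{\rm loc}(t,x(t)+y)=\varphi(t)+\psi(t)y+\tfrac12\langle Q(t)y,y\rangle+\kappa(t,y),$$

where $\kappa$ is a cubic form in $y$. At $t=t_k$, consider the difference of the values of $\mathcal LS^{\rm loc}$ at $u^{k+}$ and at $u^{k-}$. It depends only on $y$. Its constant term vanishes, and so does its linear term, by (16). Its quadratic term is $\kappa_y(t_k,y)[\dot x]^k$ plus a form independent of $\kappa$. Since $[\dot x]^k\ne0$, we can choose $\kappa(t_k,\cdot)$ so that the difference is $O(|y|^3)$. Interpolate $\kappa$ piecewise linearly in $t$.

Fix an arc and prolong it slightly, solving the same equations for $x,\psi,v,\varphi$ with frozen $u$ and extending $Q,\kappa$ smoothly. For a vertex $e$, let $r_e(t,y,\delta v)$ be the value of $\mathcal LS^{\rm loc}$ at $u=e$. Then

$$r_e(t,0,\delta v)=\sigma(t)(e-u(t))+\tfrac12\langle H_{vv}\delta v,\delta v\rangle .$$

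On the closed arc, the zeros with $y=0$ have $\delta v=0$ and are of two kinds.

- The vertex $e$ is the control of the arc. Then $r_e$ and its gradient vanish at $(y,\delta v)=0$ for all $t$. The Hessian in $(y,\delta v)$ is positive definite, since its Schur complement is $\operatorname{Ric}(Q)$. So $r_e$ is locally a quadratic form in $(y,\delta v)$ with a smooth positive definite matrix, and hence a sum of squares of smooth functions.
- The time is a switching time $t_k$, and $e$ is the control of the adjacent arc. By the choice of $\kappa$, the function $r_e(t_k,\cdot)$ is again locally such a sum. Moreover, $r_e-r_e(t_k,\cdot)$ is the generator of the time interval multiplied by a smooth function. This function is positive at the zero because $D^k>0$.

By compactness, there is a tube $|y|\le r_0$ in which all $r_e$ are positive for $y\ne0$. Also $J_\rho-S^{\rm loc}(t_f,\cdot)=\frac\varepsilon2|y|^2+O(|y|^3)$, and we choose $r_0$ so that this difference is positive for $0<|y|\le r_0$.

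*Step 3: a global subsolution.* Let $\Phi$ be the function of Lemma 2 for the problem with terminal cost $J_\rho$ and free terminal state. By the choice of $\rho$, the only optimal process of this problem is $\Pi$. Hence its tail is the only optimal process from $(t,x(t))$.

By weak compactness, optimal processes starting in a smaller tube $|y|\le r_1$ exist and stay in $|y|\le r_0$. Integrating $\mathcal LS^{\rm loc}$ along them gives $\Phi>S^{\rm loc}$ for $0<|y|\le r_1$, while $\Phi=S^{\rm loc}$ for $y=0$.

Put $S^{\rm gl}=P-\varepsilon'(1+t_f-t)$, with $P$ from (6), $\varepsilon'$ small and $N$ large. Then $\mathcal LS^{\rm gl}>0$ on $Z$ and $S^{\rm gl}(t_f,\cdot)<J_\rho$ on $X$. Furthermore, $S^{\rm gl}<S^{\rm loc}$ for $y=0$ and $S^{\rm gl}>S^{\rm loc}$ for $|y|=r_1$. Define $S=S^{\rm gl}$ outside the smaller tube, and inside it

$$S=\tfrac12\big(S^{\rm loc}+S^{\rm gl}+\vartheta(S^{\rm loc}-S^{\rm gl})\big).$$

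Here $\vartheta$ is smooth, even and convex, and equals the absolute value outside a sufficiently small interval.

The function $S$ is continuous, smooth on each slightly prolonged arc, and equal to $S^{\rm loc}$ near $\Pi$. In the tube, $\mathcal LS$ is a convex combination of $\mathcal LS^{\rm loc}$ and $\mathcal LS^{\rm gl}$. So $\mathcal LS|_{u=e}$ and $J_\rho-S(t_f,\cdot)$ are positive on their constraint sets, apart from the zeros found in Step 2.

*Step 4: polynomial approximation.* Let $r$ be one of these functions. Let $g_i$ be the generators of its constraint set, with $g_0=1$. Near each point of a slightly larger box,

$$r=\sum_{i,j}g_ih_{ij}^2 \tag{17}$$

with smooth $h_{ij}$. At the zeros this follows from Step 2, and where $r>0$ it is trivial. Where some $g_i<0$, write $r=(r-ag_i)+ag_i$ with large $a$. A partition of unity consisting of squares makes (17) valid on the whole box.

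By Jackson's theorem, the $h_{ij}$ and the pieces of $S$ have polynomial approximations of degree $N$ with $C^1$ error $O(N^{-p})$. They satisfy (17) and the continuity conditions at the $t_k$ up to polynomials of degree $O(N)$ and size $O(N^{-p})$. Subtract $CN^{-p}(1+t_f-t+s-k)$ from the approximation on $[t_k,t_{k+1}]$. By Lemma 1(b), the result is a piecewise certificate of degree $O(N)$. Since $S(t_0,x_0)=V(x_0)$, its error is $O(N^{-p})$. ∎

### 5.3 The Case of Unavoidable Jumps

*Proof of Theorem 3(b).* The upper bound follows from Theorem 2(a). Suppose that $d^2E\to0$ for a sequence of piecewise certificates, with arbitrary partitions and $d\to\infty$. Regard them as right-continuous functions of $t$. Then (14), (15) and Lemma 3 remain valid.

By Lemma 4 and a diagonal argument, we may assume that $d^2\Theta(t_k+\tau/d,y/d)$ converges in $C^2$ near $y=0$, for each $k$ and each rational $\tau$. By Lemma 3 the limits have the form

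$$\phi_k(\tau,y)=\tfrac12\langle Q_k(\tau)y,y\rangle+O(|y|^3),$$

with bounded $Q_k$ and a remainder uniform in $\tau$. Applying (14) with the controls of $\Pi$, we see that $\phi_k$, and hence $Q_k$, is nondecreasing in $\tau$. So the limits $Q_k(\pm0)$ exist.

Fix $\eta\in\mathbb R^n$ and a small rational $\tau>0$. Apply (14) on $[t_k+\tau/d,\,t_k+2\tau/d]$, starting from $y=\tau\eta/d$ and using the control $u^{k-}$ in place of $u^{k+}$. On this interval,

$$\dot y=-[\dot x]^k+O(d^{-1}),\qquad\mathcal R=D^k(t-t_k)+[\dot\psi]^ky+O(d^{-2}).$$

In the limit we obtain, with $C$ independent of $\eta$ and $\tau$,

$$\phi_k(\tau,\tau\eta)\le\phi_k\big(2\tau,\tau(\eta-[\dot x]^k)\big)+\tau^2\big([\dot\psi]^k\eta+C\big).$$

Divide by $\tau^2$ and let $\tau\to0$. It follows that the linear function $\big(([\dot x]^k)^TQ_k(+0)-[\dot\psi]^k\big)\eta$ is bounded above, so it vanishes. Thus $Q_k(+0)$ satisfies (16). The same argument on the left of $t_k$ applies to $Q_k(-0)$. Since $Q_k(-0)\le Q_k(0)\le Q_k(+0)$, the matrix $Q_k(0)$ satisfies (16) as well.

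Choose $\zeta\in\mathcal K$ with $\Omega^0(\zeta)<0$. By density we may take $\bar v$ bounded. On each arc $[t_k,t_{k+1}]$, start from $y=\tau\bar x(t_k+0)/d$ and use the controls $(u,v+\tau\bar v/d)$. On the last arc, (C$_s$) allows us to correct $v$ by $O(d^{-2})$ so that $K=0$.

Add the inequalities (14) for all arcs and use (15). Multiply by $2d^2/\tau^2$, let $d\to\infty$, and then let $\tau\to0$. The result is

$$\sum_k\big[\langle Q_k(0)\bar x,\bar x\rangle\big]^k\le\langle l_{xx}\bar x_f,\bar x_f\rangle+\int_\Delta\omega\,dt .$$

By (16), the $k$-th term on the left equals $2[\dot\psi]^k\bar x^k_{av}\xi_k$. Hence $\Omega^0(\zeta)\ge0$, a contradiction. ∎

## 6 Examples

### 6.1 A Problem with One Switching

Let $\Delta=[-1,1]$ and $X=[-5,5]$, and consider

$$\text{Minimize }\ \gamma\,x(1)^2+\int_{-1}^1(v^2-tu)\,dt,\qquad\dot x=u+v,\quad x(-1)=0,\quad|u|\le1,\ |v|\le1 .$$

The process $u=\operatorname{sign}t$, $v=0$ is regular, with $\psi=0$, $t_1=0$ and $D^1=2$. Condition (C$_1$) holds. Every process satisfies

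$$\int(|t||\delta u|+v^2)\,dt\ge\tfrac14\Big(\int\delta u\Big)^2+\tfrac12\Big(\int v\Big)^2\ge\tfrac16\,x(1)^2 ,$$

so this process is the unique minimizer for $\gamma>-1/6$. The two forms are

$$\Omega^0=2\int\bar v^2\,dt+2\gamma\Big(2\xi+\int\bar v\,dt\Big)^2,\qquad\Omega=\Omega^0+2\xi^2 .$$

For $\gamma>-1/6$ the form $\Omega$ is positive definite, and $E_d$ has exact order $d^{-2}$. For $\gamma>0$, one cut at $t=0$ gives convergence faster than every power. For $-1/6<\gamma<0$, no subdivision improves the order.

For $\gamma=0$, Theorem 2(b) applies to every initial state in $X_0=[-1,1]$. With Fatou's lemma, this shows that the exponents in Theorem 1(b) and (c) are sharp.

### 6.2 An Exceptional Initial State

Let $\Delta=[0,1]$, $X=[-1,1]$, $u_1,u_2\in[0,1]$ and $u_3\in[-1,1]$, and consider

$$\text{Minimize }\int_0^1(u_1+u_2+u_3x)\,dt,\qquad\dot x=u_1-u_2,\quad x(0)=0 .$$

Since $|x(t)|\le\int(u_1+u_2)$, we have $V(0)=0$. Suppose that a certificate of degree $d$ has $S(0,0)\ge-E$, where $E=1/(200d)$. Compare with the trajectories which reach $x$ at time $1/2$ and then rest there. This shows that $p=S(1/2,\cdot)$ satisfies

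$$-E-|x|\le p(x)\le-|x|/2\qquad\text{for }|x|\le1/2 .$$

The polynomial $q(x)=(p(x)-p(0))/x$ then has $|q|\le5/4$ for $4E\le|x|\le1/2$, and $q(-4E)-q(4E)\ge1/2$.

Let $M$ be the maximum of $|q|$ on $[-1/2,1/2]$. By Bernstein's inequality, the oscillation of $q$ on $[-4E,4E]$ is at most $24EdM=0.12M$. Hence $M<3/2$, and the oscillation is less than $1/2$, a contradiction. Thus $E_d(0)\ge1/(200d)$, and the exponent in Theorem 1(a) is sharp.

### 6.3 Production and Maintenance

The model of [5] becomes a problem of mixed type when the discount factor is adjoined as a state and the inventory constraint, which is inactive along the solution in [17], is omitted. With free terminal inventory, Theorem 1 applies for every horizon, whether or not singular arcs occur.

For the horizon $t_f=0.9$ with zero terminal inventory, the values computed in [17] give $q_1[\dot x]^1>0$. So the Riccati test is passed even without $D^1$. Theorems 2(a) and 3(a) then apply, provided that the computed extremal is the unique global minimizer, which we have not proved. Condition (C$_1$) fails because production does not act on the quality variable, and we claim no lower bound for this model.
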